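\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\emp}{\textup{\texttt{MC-Empirical}}}
\newcommand{\ete}{\textup{\texttt{MC-ETE}}}

\title{A Short Regret Analysis for\\ Continuous Mean-Covariance Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known covariance-dependent regret bound for Continuous Mean-Covariance Bandits (CMCB) with full information, due to Du, Wang, Fang and Huang, rests on self-normalized concentration and a separate study of the risk of each chosen action. We give a proof of about one page that needs neither. The regret of an action already bounds the risk of its difference from the optimal action, and after this observation only two elementary moment computations remain. The proof has explicit constants, allows singular covariance and removes a logarithmic factor. It also identifies two lower-order terms hidden in the original statement, and we show that they cannot be omitted. The same tools give logarithmic regret on every fixed instance and a sharper bound under full-bandit feedback.
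\end{abstract}

\section{Introduction}

Risk-aware bandits ask a learner to weigh the reward of a decision against its variability. In the Continuous Mean-Covariance Bandit (CMCB) model of Du et al.~\cite{du}, a decision is a weight vector $w$ on $d$ correlated options with unknown mean $\theta^*$ and covariance $\Sigma^*$. Its utility is $w^\top\theta^*-\rho\,w^\top\Sigma^*w$. Their main theorem \cite[Theorem~1]{du} concerns full-information feedback and the algorithm \emp, which maximizes the empirical utility. It states that for $T\ge 1+\Sigma^*_{\max}/({w^*}^\top\Sigma^*w^*)$ the expected regret is
\begin{equation}\label{eq:source}
O\big(K\ln T\sqrt{dT}\big),\qquad
K\triangleq\min\Big\{\sqrt{{w^*}^\top\Sigma^*w^*}+\rho^{-1/2}\sqrt{\theta^*_{\max}-\theta^*_{\min}},\ \sqrt{\Sigma^*_{\max}}\Big\}+\rho .
\end{equation}
Here $w^*$ is the optimal action, $\theta^*_{\max}$ and $\theta^*_{\min}$ are the extreme entries of $\theta^*$, and $\Sigma^*_{\max}=\max_i\Sigma^*_{ii}$.

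Although the algorithm is simple, its analysis is long. A confidence region for the mean is built from a supermartingale, a Gaussian mixture, a determinant estimate and peeling. A tail bound for the covariance is imported from~\cite{perrault}. The risk of the chosen action $w_t$ is then bounded through a quadratic inequality, and the result is substituted back in two cases.

In this paper we track the risk of the \emph{difference} $w_t-w^*$. The error in the estimated mean affects the regret only through this difference. Conversely, the regret is at least $\rho$ times the risk of the difference, because $w^*$ is optimal. The regret therefore bounds itself.

This shortens the analysis in three ways. (i) The risk of $w_t$ needs no separate study. (ii) The resulting inequality holds almost surely, so we can take its expectation without confidence regions or failure events. (iii) The only probabilistic inputs are the second moment of a sample mean and the fourth moment of a scalar sample covariance, and we compute both directly.

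Our results are the following.
\begin{itemize}
\item For full information, we prove \eqref{eq:source} for the same algorithm under the same assumptions, with explicit constants and without the factor $\ln T$ (Theorem~\ref{thm:fi} and Corollary~\ref{cor:source}). A few more lines give $O(\ln T)$ regret on every fixed instance (Theorem~\ref{thm:log}).
\item We give a two-point proof of the $\Omega(\sqrt T)$ lower bound of \cite{du} (Theorem~\ref{thm:lb}). We also show that the $O(\cdot)$ in \eqref{eq:source} has to suppress lower-order terms (Proposition~\ref{prop:remainder}).
\item For full-bandit feedback, our two lemmas yield the upper bound of \cite{du}, with its estimation term improved by a factor of at least $\sqrt d$ (Theorem~\ref{thm:fb}).
\end{itemize}
We do not treat the semi-bandit theorems of \cite{du}. Complete proofs are in the appendix. The whole proof of the main theorem consists of Appendices~\ref{app:lemmas} and~\ref{app:main}.

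\section{Related Work}

\textbf{(Risk-aware Bandits)}
Sani et al.~\cite{sani} bring the mean-variance criterion of Markowitz~\cite{markowitz} to bandits with finitely many arms. Vakili \& Zhao~\cite{vakili} refine the regret analysis, and Zhu \& Tan~\cite{zhu} study Thompson sampling. Du et al.~\cite{du} pass to weight vectors on correlated arms. Theirs is the closest work, and the model and both algorithms below are due to them. We know of no other proof of \eqref{eq:source}.

\textbf{(Bandits with Covariance)}
Degenne \& Perchet~\cite{degenne} adapt the self-normalized method of Abbasi-Yadkori et al.~\cite{abbasi} to correlated semi-bandits, and Perrault et al.~\cite{perrault} handle unknown covariance. These tools are designed for adaptively collected samples. The full-information analysis of \cite{du} specializes them, whereas we use the fact that the samples are then i.i.d.

\textbf{(Plug-in Optimization)}
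The ingredients of our proof are classical. Comparing an empirical optimizer with the true one and then using quadratic growth is standard in M-estimation~\cite{geer} and perturbation analysis~\cite{bonnans}. Hazan et al.~\cite{hazan} obtain logarithmic regret from curvature in online optimization. Fan et al.~\cite{fan} bound the utility error of a portfolio by the largest entrywise errors of the mean and covariance. We use their inequality for the covariance. Applied to the mean as well, it leads to the second entry of the minimum in \eqref{eq:source}, but not to the first.

Bartl \& Mendelson~\cite{bartl} measure errors in the norm of the Hessian, as we do. They analyze a tournament procedure and assume a nonsingular Hessian. Liu \& Tong~\cite{liu} analyze sample average approximation through stability, and Hu~\cite{hu} derives limit laws for sample mean-variance problems. Our contribution is to see that the elementary part of this theory suffices for CMCB. No result from these works is assumed below.

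\section{Continuous Mean-Covariance Bandits (CMCB)}

We recall the model of \cite{du}. The actions are the points of the simplex $\triangle_d=\{w\in\R^d: w_i\ge0,\ \sum_iw_i=1\}$. The reward vectors $\theta_t=\theta^*+\eta_t$ are i.i.d.\ with mean $\theta^*$ and covariance $\Sigma^*$. This matrix may be singular, and $\Sigma^*_{ii}\le1$ for all $i$. The noise satisfies
\begin{equation}\label{eq:subg}
\E\exp(v^\top\eta_t)\le\exp\big(\tfrac12v^\top\Sigma^*v\big)\qquad\text{for all }v\in\R^d .
\end{equation}
Given a risk-aversion parameter $\rho>0$, let
\[
f(w)=w^\top\theta^*-\rho\,w^\top\Sigma^*w ,
\]
and fix a maximizer $w^*$ of $f$ on $\triangle_d$. A learner who plays $w_t$ at timestep $t$ loses $\Delta_t=f(w^*)-f(w_t)$. The cumulative regret is $\cR(T)=\sum_{t=1}^T\Delta_t$.

\textbf{Notations.}
Put $\sigma=\sqrt{\Sigma^*_{\max}}\le1$ and $S=(\Sigma^*)^{1/2}$. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. Thus $\|Sw\|^2$ is the risk of $w$, and on $\triangle_d$ we have $\|Sw\|\le\sum_iw_i\|Se_i\|\le\sigma$. For a matrix $A$, let $A^+$ be its pseudoinverse, $\|A\|_F$ its Frobenius norm and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$.

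For a real random variable $X$, let $\|X\|_{L^4}=(\E X^4)^{1/4}$. We call $X$ \emph{$a$-sub-Gaussian} if $\E e^{\lambda X}\le e^{\lambda^2a^2/2}$ for all $\lambda\in\R$. Expanding at $\lambda=0$ then gives $\E X=0$ and $\E X^2\le a^2$.

\section{CMCB with Full-Information Feedback (CMCB-FI)}

Under full information, the whole vector $\theta_t$ is revealed after $w_t$ is played.

\subsection{Algorithm for CMCB-FI}

Algorithm~\ref{alg:fi} restates \emp. Ties may be broken by any measurable rule. The first action is fixed, so $\Delta_1$ is a constant, at most $\theta^*_{\max}-\theta^*_{\min}+\rho\sigma^2$.

\begin{algorithm}[h]
\caption{\emp\ (Du et al.~\cite{du})}\label{alg:fi}
\begin{algorithmic}[1]
\STATE Play $w_1=(1/d,\dots,1/d)$ and observe $\theta_1$.
\FOR{$n=1,2,\dots$}
\STATE Set $\hat\theta_n=\frac1n\sum_{s\le n}\theta_s$ and $\hat\Sigma_n=\frac1n\sum_{s\le n}(\theta_s-\hat\theta_n)(\theta_s-\hat\theta_n)^\top$.
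\STATE Play a maximizer $w_{n+1}$ of $w^\top\hat\theta_n-\rho\,w^\top\hat\Sigma_nw$ on $\triangle_d$ and observe $\theta_{n+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound for CMCB-FI]\label{thm:fi}
On every CMCB-FI instance and for every $T\ge1$, \emp\ satisfies
\[
\E[\cR(T)]\le\Delta_1+\min\Big\{\frac{d\ln(eT)}{\rho},\ 4\sigma\sqrt{dT}\Big\}+104\,\rho\sigma^2\sqrt{dT}.
\]
\end{theorem}

\emph{Proof sketch.}
Let $x=\|S(w_{n+1}-w^*)\|$, $g=S^+(\hat\theta_n-\theta^*)$ and $M=\|\hat\Sigma_n-\Sigma^*\|_{\max}$. The optimality of $w^*$ and the empirical optimality of $w_{n+1}$ give the two sides of
\[
\rho x^2\le\Delta_{n+1}\le x\|g\|+2\rho M .
\]
Eliminating $x$, either by the left inequality or by $x\le2\sigma$, gives $\Delta_{n+1}\le\min\{\|g\|^2/\rho,\,2\sigma\|g\|\}+4\rho M$. It remains to insert $\E\|g\|^2\le d/n$ and $\E M\le13\sigma^2\sqrt{d/n}$ and to sum over $n$. \hfill$\square$

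\begin{corollary}[Main Theorem of \cite{du}]\label{cor:source}
Let $K$ be as in \eqref{eq:source}. For every $T\ge1$, \emp\ satisfies
\begin{equation}\label{eq:cor}
\E[\cR(T)]\le104\,K\sqrt{dT}+\Delta_1+\frac{d\ln(eT)}{\rho},
\end{equation}
and the last term can be deleted if $K=\sigma+\rho$. In particular, $\E[\cR(T)]\le107\,K\ln T\sqrt{dT}$ whenever $T\ge\max\{3,\ \Delta_1^2/(dK^2),\ d/(\rho K)^2\}$.
\end{corollary}

\textbf{Remark 1.}
The two additive terms in \eqref{eq:cor} do not weaken \eqref{eq:source}. Both occur in the proof in \cite{du}, which absorbs them into $O(\cdot)$ as lower order in $T$. The term $\Delta_1$ is part of the cost $O(t_0)$ of the initial steps there. Case~(i) of that proof carries a per-step term $2\beta(\delta_t)/(\rho(t-1))$, which is at least our $d/(\rho(t-1))$. Proposition~\ref{prop:remainder} shows that no proof can omit either term.

\medskip
The curvature of $f$ can absorb the covariance error too, at the price of a higher power of $d$.

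\begin{theorem}[Logarithmic Upper Bound for CMCB-FI]\label{thm:log}
On every CMCB-FI instance and for every $T\ge1$, \emp\ satisfies
\[
\E[\cR(T)]\le\Delta_1+\Big(\frac2\rho+1352\,\rho\tr\Sigma^*\Big)\,d\ln(eT).
\]
\end{theorem}

\subsection{Lower Bound for CMCB-FI}

The next statement is \cite[Theorem~2]{du} with an explicit constant. The original proof uses a Gaussian prior and the KKT conditions of the offline problem. Le Cam's two-point method (see \cite[Chapter~2]{tsybakov}) is enough.

\begin{theorem}[Lower Bound for CMCB-FI]\label{thm:lb}
For every $T\ge1$ there are two CMCB-FI instances such that, when one of them is drawn uniformly at random, every algorithm has $\E[\cR(T)]\ge\sqrt T/16$.
\end{theorem}

\begin{proposition}[Necessity of the Additive Terms]\label{prop:remainder}
There is no universal constant $C$ for which \emp\ satisfies either of the bounds
\[
\textup{(a)}\ \ \E[\cR(T)]\le C\Big(K\ln T\sqrt{dT}+\frac{d\ln(eT)}{\rho}\Big),\qquad
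\textup{(b)}\ \ \E[\cR(T)]\le C\Big(K\ln T\sqrt{dT}+\Delta_1\Big)
\]
on all instances and for all $T\ge1+\Sigma^*_{\max}/({w^*}^\top\Sigma^*w^*)$.
\end{proposition}

\textbf{Remark 2.}
The instances in Theorem~\ref{thm:lb}, like those in \cite{du}, have $\rho$ of order $T^{-1/2}$. There is thus no conflict with Theorem~\ref{thm:log}. The rate $\sqrt T$ is a worst case over instances that change with the horizon.

\section{CMCB with Full-Bandit Feedback (CMCB-FB)}

Under full-bandit feedback, the learner sees only the number $w_t^\top\theta_t$.

\subsection{Algorithm for CMCB-FB}

The algorithm \ete\ of \cite{du} fixes $\tilde d=d(d+1)/2$ actions $v_1,\dots,v_{\tilde d}\in\triangle_d$. Let $B$ be the matrix with rows $v_k^\top$. Let $C$ be the matrix that maps the entries $(A_{ij})_{i\le j}$ of a symmetric matrix $A$ to $(v_k^\top Av_k)_k$. The actions are chosen so that $B$ and $C$ have full column rank.

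Suppose that at timestep $t$ the algorithm has completed $N$ exploration rounds and is not in the middle of one. If $N\le t^{2/3}/d$, it starts a new round, in which it plays each $v_k$ once. Otherwise it exploits, by playing a maximizer of $w^\top\hat\theta-\rho\,w^\top\hat\Sigma w$. Here $\hat\theta=B^+\hat y$, and the symmetric matrix $\hat\Sigma$ has entries $C^+\hat z$. The numbers $\hat y_k$ and $\hat z_k$ are the empirical mean and variance, both with divisor $N$, of the exploration observations of $v_k$.

As in \cite{du}, put $\Gamma=B^+\operatorname{diag}(v_k^\top\Sigma^*v_k)(B^+)^\top$, $\|C^+\|=\max_i\sum_k|C^+_{ik}|$, and
\[
Z=\max_{w\in\triangle_d}\sqrt{w^\top\Gamma w}+\rho\|C^+\|,\qquad \Delta_{\max}=f(w^*)-\min_{w\in\triangle_d}f(w).
\]

\begin{theorem}[Upper Bound for CMCB-FB]\label{thm:fb}
On every CMCB-FB instance and for every $T\ge1$, \ete\ satisfies
\[
\E[\cR(T)]\le(39Z+2\Delta_{\max})\,d\,T^{2/3}.
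\]
\end{theorem}

\textbf{Remark 3.}
This implies \cite[Theorem~5]{du}, where $ZT^{2/3}$ is multiplied by $\sqrt{d(\ln T+d^2)}$ instead of $d$.

\section{Conclusion and Future Work}

The full-information regret bound for CMCB follows from two optimality conditions and two moment computations. The same lemmas give logarithmic regret on fixed instances and cover the fixed exploration schedule of \ete. They do not directly cover semi-bandit feedback, where the sample counts are adaptive and the action set of \cite{du} is not convex. An equally short analysis of that setting would be of interest.

\appendix
\section*{Appendix}

\section{Technical Lemmas}\label{app:lemmas}

The first lemma is deterministic, and the second concerns a single pair of real random variables.

\begin{lemma}[Regret of a Plug-in Action]\label{lem:plug}
Let $\xi\in\R^d$ and $H\in\R^{d\times d}$, and let $\hat w$ maximize $\hat f(w)=f(w)+w^\top\xi-\rho\,w^\top Hw$ on $\triangle_d$. Put $u=\hat w-w^*$ and $\Delta=f(w^*)-f(\hat w)$. Then
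\[
\rho\|Su\|^2\le\Delta\le u^\top\xi-\rho\big(\hat w^\top H\hat w-{w^*}^\top Hw^*\big)\le u^\top\xi+2\rho\|H\|_{\max}.
\]
\end{lemma}

\begin{proof}
Since $f$ is quadratic, $\Delta=-\nabla f(w^*)^\top u+\rho\|Su\|^2$. Since $w^*$ maximizes $f$ on the segment from $w^*$ to $\hat w$, we have $\nabla f(w^*)^\top u\le0$. This gives the first inequality. The second is $\hat f(w^*)\le\hat f(\hat w)$ rearranged. The third holds because $w^\top Hw$ is a weighted average of the entries of $H$ when $w\in\triangle_d$.
\end{proof}

\begin{lemma}[Fourth Moment of a Sample Covariance]\label{lem:moment}
Let $X$ be $a$-sub-Gaussian and $Y$ be $b$-sub-Gaussian, with any joint law. Let $\hat c=\frac1n\sum_sX_sY_s-\bar X\bar Y$ be the sample covariance of $n$ independent copies $(X_s,Y_s)$, where $\bar X,\bar Y$ are the sample means. Then
\[
\|\hat c-\E[XY]\|_{L^4}\le13\,ab/\sqrt n .
\]
\end{lemma}

\begin{proof}
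The case $ab=0$ is trivial, so we may rescale to $a=b=1$. From $(3X)^8/8!\le\cosh(3X)$ we get $\E X^8\le8!\,e^{9/2}/3^8<5^4$, and likewise for $Y$. By Cauchy--Schwarz, $\|XY\|_{L^4}\le5$. The variables $\sqrt n\bar X$ and $\sqrt n\bar Y$ are also $1$-sub-Gaussian, so the same bound gives $\|\bar X\bar Y\|_{L^4}\le5/n$.

The variables $U_s=X_sY_s-\E[XY]$ are i.i.d.\ and centered, and $\|U_s\|_{L^4}\le6$ because $|\E[XY]|\le1$. Hence
\[
\E\Big(\sum_sU_s\Big)^4=n\,\E U_1^4+3n(n-1)(\E U_1^2)^2\le3\cdot6^4n^2\le8^4n^2 .
\]
The triangle inequality now gives $\|\hat c-\E[XY]\|_{L^4}\le8/\sqrt n+5/n\le13/\sqrt n$.
\end{proof}

\section{Proof for CMCB-FI}

\subsection{Proof of Theorem~\ref{thm:fi} and Corollary~\ref{cor:source}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:fi}]
Fix $n\ge1$, and put $\xi=\hat\theta_n-\theta^*$, $H=\hat\Sigma_n-\Sigma^*$ and $M=\|H\|_{\max}$.

The vector $\xi$ is centered with covariance $S^2/n$. Its component in $\ker S$ has variance zero, so almost surely $\xi=Sg$ with $g=S^+\xi$. The entry $H_{ij}$ is the error of the sample covariance of the noise coordinates $i$ and $j$, which are $\sigma$-sub-Gaussian by \eqref{eq:subg}. Using Lemma~\ref{lem:moment} for the second bound, we get
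\begin{equation}\label{eq:moments}
\E\|g\|^2=\frac{\tr(S^+S^2S^+)}{n}\le\frac dn,\qquad
\E M\le\Big(\sum_{i,j}\E H_{ij}^4\Big)^{1/4}\le13\,\sigma^2\sqrt{\frac dn}.
\end{equation}

Let $x=\|S(w_{n+1}-w^*)\|$. By Lemma~\ref{lem:plug} and Cauchy--Schwarz,
\[
\rho x^2\le\Delta_{n+1}\le x\|g\|+2\rho M .
\]
We bound $x\|g\|$ in two ways, using first $\rho x^2\le\Delta_{n+1}$ and then $x\le2\sigma$:
\[
x\|g\|\le\frac{\rho x^2}{2}+\frac{\|g\|^2}{2\rho}\le\frac{\Delta_{n+1}}2+\frac{\|g\|^2}{2\rho},\qquad\qquad x\|g\|\le2\sigma\|g\| .
\]
Therefore $\Delta_{n+1}\le\min\{\|g\|^2/\rho,\ 2\sigma\|g\|\}+4\rho M$, and \eqref{eq:moments} gives
\[
\E\Delta_{n+1}\le\min\Big\{\frac d{\rho n},\ 2\sigma\sqrt{\frac dn}\Big\}+52\,\rho\sigma^2\sqrt{\frac dn}.
\]
Sum over $1\le n<T$, using $\sum_{n<T}1/n\le\ln(eT)$ and $\sum_{n<T}n^{-1/2}\le2\sqrt T$, and add $\Delta_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
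Since $\rho\sigma^2\le\rho\le K$, the first entry of the minimum in Theorem~\ref{thm:fi} gives \eqref{eq:cor}. If $K=\sigma+\rho$, use the second entry and $4\sigma+104\rho\sigma^2\le104K$. In the stated range of $T$, both $\Delta_1$ and $d/\rho$ are at most $K\sqrt{dT}$, and $\ln T\ge1$. So the right side of \eqref{eq:cor} is at most $(104+1+2)K\ln T\sqrt{dT}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
We keep the notation of Appendix~\ref{app:main}. Almost surely every $\eta_s$ lies in the range of $S$, so $H=SF$ with $F=S^+H$. The entry $F_{ij}$ is the error of the sample covariance of $(S^+\eta_s)_i$ and $\eta_{s,j}$. By \eqref{eq:subg}, the first is $1$-sub-Gaussian, because $S^+\Sigma^*S^+$ is an orthogonal projection. The second is $\sqrt{\Sigma^*_{jj}}$-sub-Gaussian. Lemma~\ref{lem:moment} thus gives $\E\|F\|_F^2\le169\,d\tr\Sigma^*/n$.

Let $u=w_{n+1}-w^*$. Since $H$ is symmetric and $\|w_{n+1}+w^*\|\le2$, the first two inequalities of Lemma~\ref{lem:plug} give
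\[
\rho x^2\le\Delta_{n+1}\le(Su)^\top\big(g-\rho F(w_{n+1}+w^*)\big)\le x\big(\|g\|+2\rho\|F\|_F\big).
\]
Hence $\Delta_{n+1}\le(\|g\|+2\rho\|F\|_F)^2/\rho\le2\|g\|^2/\rho+8\rho\|F\|_F^2$. Take expectations and sum over $n<T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
Let $d=2$, $\rho=1/(4\sqrt T)$, $\eta_t\sim\mathcal N(0,I)$ and $\theta^*=2\rho e_J$, with $J$ uniform on $\{1,2\}$. Then $f(w)=\rho-\rho\|w-e_J\|^2$. The action $w_t=(p,1-p)$ loses $2\rho(1-p)^2$ if $J=1$, and $2\rho p^2$ if $J=2$.

Let $P_j$ be the joint law of $\theta_1,\dots,\theta_{t-1}$ and the learner's random seed, given $J=j$. Then $\mathrm{KL}(P_1\|P_2)=4\rho^2(t-1)\le1/4$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ shows that the measure $P_1\wedge P_2$ has mass $1-\mathrm{TV}(P_1,P_2)\ge1/2$. Since $(1-p)^2+p^2\ge1/2$,
\[
\E\Delta_t=\rho\int(1-p)^2\,dP_1+\rho\int p^2\,dP_2\ge\rho\int\big((1-p)^2+p^2\big)\,d(P_1\wedge P_2)\ge\frac\rho4 .
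\]
Summing over $t\le T$ gives $\sqrt T/16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:remainder}}

\begin{proof}
(a) Take $d=T=2$, $\rho=1$, $\eta_t\sim\mathcal N(0,I)$ and $\theta^*=(L,0)$ with $L\ge2$. Then $w^*=e_1$, the condition on $T$ holds, and $K=2$. However, $\Delta_1=(L-1)/2$ is unbounded.

(b) For $T\ge3$, take $d=2$, $\theta^*=0$, $\rho=1/(4\sqrt T)$ and $\eta_t=X_t(1,\varepsilon)$. Here $\varepsilon=(T-1)^{-1/2}$, and the $X_t$ are independent uniform signs. Condition \eqref{eq:subg} holds because $\cosh y\le e^{y^2/2}$. In terms of $a=w^\top(1,\varepsilon)\in[\varepsilon,1]$, the utility is $-\rho a^2$. So $w^*=e_2$ has risk $\varepsilon^2$, and the condition on $T$ holds with equality. Moreover $K=\varepsilon+\rho$ and $\Delta_1\le\rho$, so bound (b) would give regret $O(\ln T)$.

After $n<T$ observations with sample mean $\bar X$, the empirical utility is $a\bar X-\rho(1-\bar X^2)a^2$. If $\bar X\ge1/(2\sqrt n)$, then $\bar X>2\rho$ and this function is strictly increasing on $[\varepsilon,1]$. The algorithm then plays $e_1$ and loses $\rho(1-\varepsilon^2)$.

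The variable $W=n\bar X^2$ has $\E W=1$ and $\E W^2\le3$. The Paley--Zygmund inequality gives $\Pr[W\ge\frac14\E W]\ge(\frac34)^2(\E W)^2/\E W^2\ge3/16$. By symmetry, $\Pr[\bar X\ge1/(2\sqrt n)]\ge3/32$. Hence
\[
\E[\cR(T)]\ge\frac3{32}(T-1)\rho(1-\varepsilon^2)=\frac{3(T-2)}{128\sqrt T},
\]
which contradicts (b) for large $T$.
\end{proof}

\section{Proof for CMCB-FB}

\subsection{Proof of Theorem~\ref{thm:fb}}

\begin{proof}
The exploration schedule does not depend on the observations. At most $T^{2/3}/d+1$ rounds start by time $T$, and each has length $\tilde d\le d^2$. So exploration takes at most $dT^{2/3}+\min\{T,d^2\}\le2dT^{2/3}$ timesteps, each with loss at most $\Delta_{\max}$.

Consider an exploitation timestep $t$, preceded by $N>t^{2/3}/d$ rounds. The exploration observations are independent, so $\xi=\hat\theta-\theta^*=B^+(\hat y-B\theta^*)$ is centered with covariance $\Gamma/N$. The entries of $H=\hat\Sigma-\Sigma^*$ are those of $C^+(\hat z-z)$, where $z_k=v_k^\top\Sigma^*v_k\le1$. Apply Lemma~\ref{lem:moment} with $X=Y=v_k^\top\eta_1$ for each of the $\tilde d\le d^2$ values of $k$. As in \eqref{eq:moments},
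\[
\E\|\xi\|\le\sqrt{\frac dN}\,\max_i\sqrt{\Gamma_{ii}},\qquad
\E\|H\|_{\max}\le\|C^+\|\Big(\sum_k\E(\hat z_k-z_k)^4\Big)^{1/4}\le13\,\|C^+\|\sqrt{\frac dN}.
\]
Lemma~\ref{lem:plug}, which does not require $\hat\Sigma$ to be positive semi-definite, gives $\Delta_t\le2\|\xi\|+2\rho\|H\|_{\max}$. Hence $\E\Delta_t\le26Z\sqrt{d/N}\le26Z\,d\,t^{-1/3}$. Since $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, exploitation costs at most $39Z\,d\,T^{2/3}$ in expectation.
\end{proof}

\end{document}
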